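# Optimal Rates and Asymptotic Normality in a Linear Errors-in-Variables Model with Unbounded Heteroscedastic Measurement Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nghiem and Potgieter (2023) gave an asymptotically normal estimator for the linear errors-in-variables model with replicates and unknown, observation-specific, symmetric error distributions, assuming at least four moments for every variable. This paper removes all moment conditions on the errors and requires two moments of the covariates. Moreover, only an unknown subset of $m$ of the $n$ observations needs to have measurement errors of bounded scale. With two replicates, the minimax rate is shown to be exactly $(n/m^4)^{1/6}$, and uniformly consistent estimation is possible if and only if $m/n^{1/4}\to\infty$. Throughout that range, the rate is attained by an asymptotically normal estimator with a consistent covariance estimator. With six or more replicates the minimax rate is $m^{-1/2}$, whatever the value of $n$. For three, four and five replicates it is determined up to a power of $\log(en/m)$.

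## 1. Introduction

When covariates are measured with error, the quality of the measurements often differs between observations. A few replicates reveal little about the error distribution of any one observation, so the accurate observations cannot simply be picked out. This paper asks how much unknown heteroscedasticity the linear errors-in-variables (EIV) model can tolerate, and how well its coefficients can then be estimated.

The closest earlier work is Nghiem and Potgieter (2023). They combine moment correction with the phase function method of Nghiem, Byrd and Potgieter (2020) in a generalized method of moments (GMM) estimator. For symmetric errors with positive characteristic functions, their Theorem 1 gives consistency under two moments, and their Theorem 2 gives root-$n$ asymptotic normality under at least four. For identically distributed errors, Martsynyuk (2007) weakens the moment conditions on the covariate but keeps four moments for the errors, and Schennach (2004) treats nonlinear models with a repeated measurement.

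Unbounded heteroscedasticity has been studied in problems without covariate error. Liang and Yuan (2020) introduced the subset-of-signals model, in which $m$ of $n$ Gaussian observations with a common mean have bounded variance. They proved a lower bound of order $(n/m^4)^{1/6}$, which Compton and Valiant (2024) matched up to logarithmic factors; see also Han, Shetty and Shkrob (2026). Compton and Schramm (2026) obtained this rate, again up to logarithmic factors, for regression with heteroscedastic responses. Their procedure needs the true covariates, which are unavailable here.

We strengthen the theorems of Nghiem and Potgieter in three ways.

1. Root-$n$ asymptotic normality holds with two moments for the covariates and none for the errors. It is enough that a positive fraction of the measurement errors have bounded scale.
2. That fraction may tend to zero. Asymptotic normality holds at the rate $(n/m^4)^{1/6}$ whenever $m/n^{1/4}\to\infty$. With two replicates, neither the rate nor the threshold can be improved, even for Gaussian errors.
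3. Further replicates change the rate. We find it exactly for six or more replicates, and up to logarithmic factors in the remaining cases.

Several ingredients are classical. Instrumental variables go back to Reiersøl (1941), their use with replicates is described by Carroll et al. (2006), and robust versions are studied by Honoré and Hu (2004). We build an estimator from pairwise tests, following Le Cam (1973) and Birgé (2006), with a bandwidth rule in the spirit of Lepski (1990). We then make a one-step correction with sample splitting, as in Bickel (1982). Compton and Valiant (2024) exploit the principle that noisy observations which hide a signal at one scale reveal it at another. Our contribution is a set of estimating functions that make this principle work for latent covariates and unspecified multivariate errors, together with a way to estimate their slope without error moments.

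Section 2 states the model and defines the estimating functions. Section 3 presents the estimators and the three theorems, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2. Model and bounded estimating functions

### 2.1 Model formulation

For $j=1,\ldots,n$ we observe $y_j$, $Z_j$ and $W_{j1},\ldots,W_{jn_j}$, where
$$y_j=X_j^\top\beta_0+Z_j^\top\gamma_0+\varepsilon_j,\qquad W_{jk}=X_j+U_{jk}.$$
Here $X_j\in\mathbb R^p$ is latent, $p\ge1$, and $Z_j\in\mathbb R^{q+1}$ contains the intercept and the error-free covariates. We fix an integer $r\ge2$ with $n_j\ge r$ for all $j$.

Put $d=p+q+1$, and form the $d$-vectors $\theta_0=(\beta_0,\gamma_0)$, $\xi_j=(X_j,Z_j)$ and $V_{jk}=(W_{jk},Z_j)$. After padding $U_{jk}$ with zeros, the model reads
$$y_j=\xi_j^\top\theta_0+\varepsilon_j,\qquad V_{jk}=\xi_j+U_{jk}. \tag{2.1}$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_l$ for the $l$th coordinate vector.

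**Condition 1.** All the $\xi_j$, $\varepsilon_j$ and $U_{jk}$ are mutually independent. The pairs $(\xi_j,\varepsilon_j)$ are copies of $(\xi,\varepsilon)$. For each $j$, the $U_{jk}$ have a common distribution with characteristic function $\phi_j$.

The measurement error distributions may depend on both $j$ and $n$.

**Condition 2.** $\mathrm E|\xi|^2<\infty$, and $\Sigma=\mathrm E(\xi\xi^\top)$ has smallest eigenvalue $\lambda>0$.

This is the usual design condition for least squares. It is our only moment condition.

**Condition 3.** Each $\phi_j$ is real and nonnegative. The characteristic function $\phi_\varepsilon$ of $\varepsilon$ is real and positive.

This is slightly weaker than Condition 3 of Nghiem and Potgieter (2023). It covers all scale mixtures of centered normal distributions, including the Laplace, Student, Cauchy and symmetric stable laws. Densities and unimodality are not required.

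**Condition 4.** $\theta_0$ belongs to a known bounded set $\Theta\subset\mathbb R^d$.

**Condition 5.** For a fixed $R>0$, at least $m\ge1$ indices $j$ satisfy $\mathrm P(|U_{j1}|\le R)\ge3/4$.

We call these indices *accurate*. Neither they, nor $m$, nor $R$ are known, and the other errors may be of any size. Nghiem and Potgieter state no bound that is uniform in $j$, but the limit theorems they invoke need one. If the average of $\mathrm E|U_{j1}|^2$ over $j$ is bounded, Markov's inequality gives Condition 5 with $m\ge n/2$.

A class $\mathcal P$ of laws of $(\xi,\varepsilon)$ satisfying Conditions 1–3 is called *regular* if, over $\mathcal P$, the variable $|\xi|^2$ is uniformly integrable and both $\lambda$ and $\min_{0\le t\le1}\phi_\varepsilon(t)$ are bounded away from zero. Any single such law forms a regular class.

### 2.2 Bounded estimating functions

Define
$$\psi_a(x)=\int_0^1t^{a-1}\sin(tx)\,dt\quad(0\le a\le1),\qquad K_a(x)=\int_0^1t^{a-1}\cos(tx)\,dt\quad(0<a\le1).$$
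Substituting $u=tx$ shows that both are bounded in absolute value by $C_a(1+|x|)^{-a}$. The function $\psi_0$ is the sine integral and acts as a smoothed sign, whereas $\psi_1(x)=(1-\cos x)/x$ discounts large values.

For $\theta\in\mathbb R^d$, a direction $|v|\le1$ and a bandwidth $0<\delta\le1$, let
$$A_{j1}=\delta(y_j-V_{j1}^\top\theta),\qquad A_{jk}=\delta V_{jk}^\top\theta\ \ (k\ge3),\qquad B_{jk}=\delta V_{jk}^\top v\ \ (k\ge2).$$
Suppress $j$ and put $G_a=\psi_a(A_1)\psi_a(B_2)$. The first replicate forms the residual and the second is an instrument. Further replicates supply weights. With $L=\log(en/m)$, the table defines a family $\mathcal H_r$ of estimating functions and an effective sample size $N_r$.

| $r$ | Members of $\mathcal H_r$ | $N_r$ |
|---|---|---|
| $2$ | $G_0,\quad G_1$ | $m(m/n)^{1/3}$ |
| $3$ | $G_0,\quad G_{1/2},\quad G_1K_1(A_3)K_1(B_3)$ | $m(m/n)^{1/7}L^{-4/7}$ |
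| $4,5$ | $G_{1/2}K_{1/2}(A_3)K_{1/2}(B_4)$ | $mL^{-4}$ |
| $\ge6$ | $G_{2/3}K_{2/3}(A_3)K_{2/3}(A_4)K_{2/3}(B_5)K_{2/3}(B_6)$ | $m$ |

For $H\in\mathcal H_r$, let $M^H$ be obtained by replacing every factor $\psi_a(x)$ or $K_a(x)$ by $(1+x^2)^{-a}$. Then $0\le M^H\le1$ and $H^2\le CM^H$. Writing $H_j$ and $M_j^H$ for the values at observation $j$, our basic statistic is
$$T(\theta,v,\delta)=\sum_{H\in\mathcal H_r}\frac{\sum_jH_j}{(1+\sum_jM_j^H)^{1/2}}. \tag{2.2}$$
It is odd in $v$, and $|T|\le Cn^{1/2}$ by the Cauchy–Schwarz inequality.

The two members of $\mathcal H_2$ complement each other. The accurate observations give $G_1$ a signal of order at least $m$. The others may inflate its variance, but the quantity that bounds this variance from above also bounds the signal of $G_0$ from below.

## 3. Estimators and their properties

### 3.1 An estimator based on pairwise tests

The first result shows that, for small $\delta$, the statistic (2.2) detects the sign of $v^\top\Sigma(\theta_0-\theta)$ with effective sample size $N_r$. Put $\mu_H=\sum_j\mathrm EM_j^H$.

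**Lemma 1.** *Assume Conditions 1–5, with the law of $(\xi,\varepsilon)$ in a regular class. Let $\theta$ range over a bounded set, and let $|v|\le1$, $0<\delta\le1$ and $\Delta=\theta_0-\theta$. There are numbers $\kappa_H=\kappa_H(\theta,v,\delta)\ge0$ such that*
$$\Big|\sum_j\mathrm EH_j-\delta^2\kappa_H\,v^\top\Sigma\Delta\Big|\le\rho(\delta)\,\delta^2\kappa_H|\Delta|, \tag{3.1}$$
$$\sum_{H\in\mathcal H_r}\kappa_H(1+\mu_H)^{-1/2}\ge cN_r^{1/2}. \tag{3.2}$$
*Here $c>0$ and $\rho(\delta)\to0$ as $\delta\to0$. Both depend only on $d$, $R$, $\Theta$, the bounded set and the regular class.*

Let $\Theta_n\subset\Theta$ be a finite $n^{-1}$-net of $\Theta$. For distinct $\theta,\theta'\in\Theta_n$, let $k$ be the integer with $2^{-k}\le|\theta-\theta'|<2^{1-k}$. For each $i\ge1$, round coordinatewise toward zero to obtain

- $\bar\theta_i\in2^{-i-k}\mathbb Z^d$ from $(\theta+\theta')/2$;
- $v_i\in2^{-i}\mathbb Z^d$ from $(\theta-\theta')/|\theta-\theta'|$.

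Put $T_i=T(\bar\theta_i,v_i,2^{-i})$. We say that $\theta$ *defeats* $\theta'$ if the finite set $\{i:|T_i|\ge2^i\}$ is nonempty and $T_i>0$ at its largest element. Thus the smallest significant bandwidth decides the comparison. No point defeats itself, and two points cannot defeat each other. Let $\tilde\theta$ minimize, over $\Theta_n$,
$$\mathcal D(\theta)=\max\{|\theta-\theta'|:\theta'\in\Theta_n,\ \theta\text{ does not defeat }\theta'\}.$$
This estimator uses no knowledge of $m$, $R$ or any distribution.

**Theorem 1.** *For every $r\ge2$ and every regular class $\mathcal P$,*
$$\lim_{J\to\infty}\ \sup\ \mathrm P\big(|\tilde\theta-\theta_0|>JN_r^{-1/2}\big)=0.$$
*The supremum is over all $1\le m\le n$ and all models satisfying Conditions 1–5 with the law of $(\xi,\varepsilon)$ in $\mathcal P$.*

Lemma 1 and Theorem 1 are proved in Sections S1 and S2.

### 3.2 A one-step estimator and its standard errors

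This subsection uses two replicates per observation, so it applies whenever all $n_j\ge2$. Differentiating (2.2) in $\theta$ would introduce the factor $V_{j1}$, which need not be integrable. We therefore estimate the slope through $\varphi(u)=\mathrm E\cos(u^\top\xi)$. For this we use a localized version of the ratio of empirical characteristic functions familiar from deconvolution with replicates (Delaigle, Hall and Meister, 2008; Delaigle and Meister, 2008).

Assign each index to $I_1$ or $I_2$ by an independent fair coin, and compute $\tilde\theta$ from $I_1$ with $r=2$. For a slowly increasing integer $\ell=\ell_n$, define
$$\varpi_j=\prod_{k=1}^2\prod_{l=1}^dK_1(V_{jk,l}/\ell^3),\qquad \Phi_\pm(u)=\sum_{j\in I_1}\varpi_j\cos\{u^\top(V_{j1}\pm V_{j2})/2\}.$$
Call $u$ *reliable* if $\Phi_-(u)\ge\ell^4(1+\sum_{j\in I_1}\varpi_j^2)^{1/2}$, and in that case put $\hat\varphi(u)=\Phi_+(u)/\Phi_-(u)$. For $t\in\{1/\ell,2/\ell,\ldots,1\}$, define the $d\times d$ matrix $\hat\Lambda(t)$ by
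$$\hat\Lambda_{lk}(t)=\frac{\hat\varphi(te_l-e_k/\ell)-\hat\varphi(te_l+e_k/\ell)}{2(t/\ell)\,\hat\varphi(te_l)}, \tag{3.3}$$
and give $\hat\Lambda$ the same value throughout $(t-1/\ell,t]$.

Let $\hat\delta$ be the largest grid point such that, at every grid point $t\le\hat\delta$:

- all frequencies in (3.3) are reliable;
- $\hat\varphi(te_l)\ge1/2$ for every $l$;
- $4d\,\|\hat\Lambda(t)-\hat\Lambda(1/\ell)\|$ is at most the smallest singular value of $\hat\Lambda(1/\ell)$.

For $j\in I_2$, put $A_j=\hat\delta(y_j-V_{j1}^\top\tilde\theta)$ and $B_j^l=\hat\delta V_{j2,l}$. For $a\in\{0,1\}$, define weights and scores by
$$\hat w_{al}=\Big\{1+\sum_{j\in I_2}(1+A_j^2)^{-a}\big(1+(B_j^l)^2\big)^{-a}\Big\}^{-1/2},\qquad \hat g_{jl}=\sum_{a=0}^1\hat w_{al}\,\psi_a(A_j)\psi_a(B_j^l).$$
A single subscript on a matrix denotes a row. Define $\hat P$ by
$$\hat P_l=\hat\delta^2\sum_{a=0}^1\hat w_{al}\sum_{j\in I_2}\psi_a'(A_j)\int_0^1t^a\hat\Lambda_l(\hat\delta t)\cos(tB_j^l)\,dt. \tag{3.4}$$
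With $\hat g_j=(\hat g_{j1},\ldots,\hat g_{jd})^\top$, the estimator and its estimated covariance are
$$\hat\theta=\tilde\theta+\hat P^{-1}\sum_{j\in I_2}\hat g_j,\qquad \hat\Omega=\hat P^{-1}\Big(\sum_{j\in I_2}\hat g_j\hat g_j^\top\Big)\hat P^{-\top}.$$
If $\hat\delta$ does not exist or $\hat P$ is singular, set $\hat\theta=\tilde\theta$ and $\hat\Omega=0$. Let $\mathcal F_n$ be the $\sigma$-field generated by the split and the observations in $I_1$.

**Theorem 2.** *Assume Conditions 1–5, with $\theta_0$ and the law of $(\xi,\varepsilon)$ fixed. Suppose that $N=(m^4/n)^{1/3}\to\infty$, $\ell\to\infty$ and $\log\ell=o(\log N)$.*

*(a) There are $\mathcal F_n$-measurable covariance matrices $\Omega_n$ with $N\Omega_n=O_p(1)$ and $N(\hat\Omega-\Omega_n)=o_p(1)$, such that*
$$d_{\mathrm{BL}}\Big(\mathcal L\big\{N^{1/2}(\hat\theta-\theta_0)\mid\mathcal F_n\big\},\ \mathcal N(0,N\Omega_n)\Big)\xrightarrow{p}0,$$
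*where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance between distributions.*

*(b) If also $\liminf m/n>0$ and $\mathrm P(\varepsilon=0)=0$, then $n\hat\Omega$ and its inverse are $O_p(1)$, and*
$$\hat\Omega^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_d).$$

The proof is in Section S3. A suitable $\ell$ exists whenever $m/n^{1/4}\to\infty$, and the single choice $\ell=\lceil\log\log n\rceil$ works for all $m\ge n^{1/4}\log n$.

By (a), the ratio $u^\top(\hat\theta-\theta_0)/(u^\top\hat\Omega u)^{1/2}$ is asymptotically standard normal for any fixed $u$ with $(Nu^\top\hat\Omega u)^{-1}=O_p(1)$. This proviso is needed because $N^{-1/2}$ is a worst-case rate: $N\Omega_n$ degenerates in directions that are estimated faster. Section S3.4 verifies that it does not vanish in a Gaussian example with $m/n\to0$.

### 3.3 Optimality

Define $\bar N_r=m(m/n)^{(4-r)/(4+r)}$ for $r\le4$, and $\bar N_r=m$ for $r\ge4$.

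**Theorem 3.** *Suppose that $\Theta$ has nonempty interior and $n_j=r\ge2$ for all $j$. There are a regular class $\mathcal P$ of Gaussian laws and a constant $c>0$ such that, for all $1\le m\le n$ and every possibly randomized estimator $\check\theta$,*
$$\sup\ \mathrm P\big\{|\check\theta-\theta_0|\ge c\min(1,\bar N_r^{-1/2})\big\}\ge1/4.$$
*The supremum is over models satisfying Conditions 1–5 with the law of $(\xi,\varepsilon)$ in $\mathcal P$ and Gaussian measurement errors.*

The proof is in Section S4. Since $N_r=\bar N_r$ for $r=2$ and $r\ge6$, Theorems 1 and 3 give the exact minimax rates in those cases, over any regular class containing $\mathcal P$. Uniformly consistent estimation is therefore possible with two replicates if and only if $m/n^{1/4}\to\infty$. With six or more, it is possible if and only if $m\to\infty$. For $r=3,4,5$, the two bounds differ by a power of $L$.

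## 4. Conclusion

Asymptotically normal estimation in the heteroscedastic linear EIV model needs no error moments, and it remains possible all the way down to the threshold for uniform consistency. Six replicates give the rate one would obtain by being told which $m$ observations are accurate and discarding the others.

Some questions remain open. We have not determined the logarithmic factors for three to five replicates, and we prove asymptotic normality only for the two-replicate estimator. Our optimality statements concern rates, so we do not claim a smaller asymptotic variance than the GMM estimator when the assumptions of that estimator hold. The estimators were designed for theoretical analysis, and their finite-sample performance has not been studied.

# Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They never depend on $n$, $m$ or the measurement error distributions.

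## S1. Proof of Lemma 1

### S1.1 The expectations

Insert the integrals defining $\psi_a$ and $K_a$. For the two factors sharing the third replicate when $r=3$, use $2\cos x\cos x'=\cos(x+x')+\cos(x-x')$. Every estimating function then has the form
$$H_j=\int\frac{\sin(sA_{j1})}{s}\,\frac{\sin(tB_{j2})}{t}\prod_{k\ge3}\cos(\delta\omega_k^\top V_{jk})\;\pi_H(ds,dt,d\omega).$$
Here $\pi_H$ is a finite positive measure, $s,t\in[0,1]$, the $\omega_k$ are bounded, and the product runs over the replicates used as weights.

By independence and symmetry, $\mathrm EH_j=\int\Pi_j\Upsilon\,d\pi_H$, where
$$\Pi_j=\phi_\varepsilon(\delta s)\,\phi_j(\delta s\theta)\,\phi_j(\delta tv)\prod_{k\ge3}\phi_j(\delta\omega_k)\ge0,$$
$$\Upsilon=\mathrm E\Big\{\frac{\sin(\delta s\Delta^\top\xi)}{s}\,\frac{\sin(\delta tv^\top\xi)}{t}\prod_{k\ge3}\cos(\delta\omega_k^\top\xi)\Big\}.$$
The expression in braces is $\delta^2(\Delta^\top\xi)(v^\top\xi)$ times a product of at most six factors. Each factor lies in $[-1,1]$ and is within $C\delta|\xi|$ of one. Hence
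$$|\Upsilon-\delta^2v^\top\Sigma\Delta|\le\delta^2|\Delta|\rho(\delta),\qquad \rho(\delta)=C\sup_{\mathcal P}\mathrm E\{|\xi|^2\min(1,\delta|\xi|)\}.$$
Uniform integrability gives $\rho(\delta)\to0$. This proves (3.1) with $\kappa_H=\sum_j\int\Pi_j\,d\pi_H$.

### S1.2 Univariate inequalities

Let a real random variable $U$ have characteristic function $f\ge0$, and put $\alpha=\int_0^1f\in(0,1]$. We first derive a form of Esseen's (1968) concentration inequality. The function $x\mapsto\int_0^1(1-t)\cos(tx)\,dt=(1-\cos x)/x^2$ is nonnegative and exceeds $1/3$ on $[-1,1]$. Taking its expectation at $(U+x)/z$ gives, for $z\ge1$,
$$\sup_x\mathrm P(|U+x|\le z)\le3\int_0^1f(t/z)\,dt\le3z\alpha. \tag{S1}$$
A dyadic decomposition then yields
$$\sup_x\mathrm E\{1+(U+x)^2\}^{-a}\le C\sum_{i\ge0}2^{-2ai}\min(1,2^i\alpha)\le\begin{cases}C\alpha,&a>1/2,\\ C\alpha\log(e/\alpha),&a=1/2.\end{cases} \tag{S2}$$

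In the other direction, with all integrals over $[0,1]$ and $a\ge0$,
$$\int t^af\ge\frac{\alpha^{1+a}}{1+a},\qquad \int t^{1/2}f\int t^{-1/2}f\ge\alpha^2,\qquad \int t^{2/3}f\,\Big(\int t^{-1/3}f\Big)^2\ge\alpha^3. \tag{S3}$$
The first holds because, among functions $0\le f\le1$ with integral $\alpha$, the left side is smallest for the indicator of $[0,\alpha]$. The others follow from Hölder's inequality.

### S1.3 The effective sample size

Put
$$\alpha_j=\int_0^1\phi_j(\delta s\theta)\,ds,\qquad \alpha_j'=\int_0^1\phi_j(\delta tv)\,dt,\qquad x_j=\alpha_j\alpha_j',\qquad \Xi_b=\sum_jx_j^b.$$
For an accurate index,
$$\phi_j(u)\ge\tfrac34\cos(\tfrac12)-\tfrac14>\tfrac13\qquad\text{when }|u|\le1/(2R). \tag{S4}$$
Such an index therefore has $x_j\ge c$ and contributes at least $c$ to every $\kappa_H$. Consequently $\kappa_H\ge cm$, and $\Xi_b\ge cm$ for $1\le b\le3$.

We claim the following bounds, up to constant factors.

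| $H$ | Lower bound for $\kappa_H$ | Upper bound for $1+\mu_H$ |
|---|---|---|
| $G_0$ | $\Xi_1$ | $n$ |
| $G_1$ | $m$ | $\Xi_1$ |
| $G_{1/2}$ | $\Xi_{3/2}$ | $L^2\Xi_1$ |
| $G_1K_1(A_3)K_1(B_3)$ | $m$ | $\Xi_{3/2}$ |
| the member of $\mathcal H_4$ | $\Xi_2$ | $L^4\Xi_2$ |
| the member of $\mathcal H_6$ | $\Xi_3$ | $\Xi_3$ |

The two entries $m$ were just established. For the other lower bounds, use $\phi_\varepsilon(\delta s)\ge c$. The remaining integral factorizes, and (S3) applies in each of the directions $\theta$ and $v$.

For the upper bounds, condition on $(\xi_j,\varepsilon_j)$ and apply (S2) to each replicate. In the fourth row, the third replicate contributes at most $C\min(\alpha_j,\alpha_j')\le Cx_j^{1/2}$. In the third and fifth rows we obtain $\mathrm EM_j^H\le C\{x_j\log^2(e/x_j)\}^b$, with $b=1$ and $b=2$ respectively. If $x_j\ge m/n$, the logarithm is at most $L$. Otherwise $x_j\log^2(e/x_j)\le C(m/n)L^2$, and these indices contribute at most $CmL^{2b}\le CL^{2b}\Xi_b$ in total. This proves the table.

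Let $I=\max_{H\in\mathcal H_r}\kappa_H^2/(1+\mu_H)$. For $r=2$,
$$I^3\ge c\Big(\frac{m^2}{\Xi_1}\Big)^2\frac{\Xi_1^2}{n}=c\,\frac{m^4}{n}.$$
For $r=3$,
$$I^7\ge c\Big(\frac{m^2}{\Xi_{3/2}}\Big)^4\Big(\frac{\Xi_{3/2}^2}{L^2\Xi_1}\Big)^2\frac{\Xi_1^2}{n}=c\,\frac{m^8}{nL^4}.$$
For $r=4,5$ we have $I\ge c\,\Xi_2/L^4\ge cm/L^4$. For $r\ge6$ we have $I\ge c\,\Xi_3\ge cm$. This proves (3.2). $\square$

We record a refinement for later use. Let
$$\chi_j=\sup_x\mathrm P(|U_{j1}-x|\le1),\qquad Q=\sum_j\chi_j^2,\qquad N_*=\max(N_2,Q^2/n).$$
Covering a ball of radius $R$ by unit balls shows that $Q\ge cm$. By (S1), both $\alpha_j$ and $\alpha_j'$ are at least $c\chi_j$, so $\Xi_1\ge cQ$. The first row of the table now shows that
$$\text{for }r=2,\text{ inequality (3.2) holds with }N_*\text{ in place of }N_2. \tag{S5}$$

## S2. Proof of Theorem 1

Write $N$ for $N_r$. The argument uses only (3.1), (3.2) and $N\le n$. By (S5), it therefore also gives the rate $N_*^{-1/2}$ when $r=2$.

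Fix $(\theta,v,\delta)$ and $x\ge1$. By Bernstein's inequality, outside an event of probability at most $Ce^{-x}$, every $H\in\mathcal H_r$ satisfies
$$\Big|\sum_j(H_j-\mathrm EH_j)\Big|\le Cx(1+\mu_H)^{1/2},\qquad \Big|\sum_jM_j^H-\mu_H\Big|\le\mu_H/2+2x. \tag{S6}$$
The second inequality places $(1+\sum_jM_j^H)/(1+\mu_H)$ between $1/(Cx)$ and $Cx$.

Choose $\theta_*\in\Theta_n$ within $1/n$ of $\theta_0$, and an integer $k_0$ with $JN^{-1/2}\le2^{-k_0}<2JN^{-1/2}$. We show that, with high probability, $\theta_*$ defeats every $\theta'\in\Theta_n$ at distance $\varrho=|\theta_*-\theta'|\ge2^{-k_0}$.

For such a pair, $k=k_0-h$ with $h\ge0$. Put $u=(\theta_*-\theta')/\varrho$. Since $1/n\le\varrho/J$,
$$\theta_0-\bar\theta_i=\varrho\{u/2+O(2^{-i}+J^{-1})\},\qquad v_i=u+O(2^{-i}).$$
All the $\bar\theta_i$ lie in a fixed bounded set. Hence, when $i$ and $J$ exceed suitable constants, (3.1) at $(\bar\theta_i,v_i,2^{-i})$ gives
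$$\sum_j\mathrm EH_j\ge(\lambda/4)\,4^{-i}\varrho\,\kappa_H\qquad\text{for every }H.$$

For given $(i,h)$, the pair $(\bar\theta_i,v_i)$ takes at most $C4^{di}$ values as $\theta'$ varies. Apply (S6) to each value with $x=i^2+h$, for all $i\ge i_1$ and $h\ge0$. The total exceptional probability is at most
$$C\sum_{i\ge i_1}\sum_{h\ge0}4^{di}e^{-i^2-h},$$
which is below any prescribed $\eta>0$ when $i_1$ is large. Off the exceptional event, (3.2) and $\varrho N^{1/2}\ge2^hJ$ give
$$T_i\ge cJ\,4^{-i}2^h(i^2+h)^{-1/2}-C(i^2+h)^{3/2},\qquad i\ge i_1. \tag{S7}$$

Enlarge $i_1$ so that $i_1\ge4$ and $C(2i^2)^{3/2}<2^i$ for all $i\ge i_1$. We draw three conclusions from (S7).

- If $h\le i^2$, then $T_i>-2^i$.
- If $h>i^2$, then $4^{-i}2^h\ge2^{h/2}$ and $i^2+h<2h$. So $T_i>0$ once $J$ exceeds a constant.
- If $J$ is large enough in terms of $i_1$, then $T_{i_1}\ge2^{i_1}$ for every $h\ge0$.

The largest significant index is therefore at least $i_1$, and its statistic is positive. Thus $\theta_*$ defeats $\theta'$.

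It follows that $\mathcal D(\tilde\theta)\le\mathcal D(\theta_*)\le2^{-k_0}$. At least one of $\tilde\theta$ and $\theta_*$ fails to defeat the other, so $|\tilde\theta-\theta_*|\le2^{-k_0}$. Hence $|\tilde\theta-\theta_0|\le3JN^{-1/2}$ with probability at least $1-\eta$, uniformly over the stated models. $\square$

## S3. Proof of Theorem 2

Now $N=N_2$, and $m\ge N\to\infty$. By Chebyshev's inequality, with probability tending to one each part of the split contains at least a third of the indices, a third of the accurate indices and a third of the sum $Q$. We condition on such a split. Section S2 gives
$$\Delta:=\theta_0-\tilde\theta=O_p(N_*^{-1/2}).$$
Note also that every fixed power of $\ell$ is $N^{o(1)}$.

### S3.1 The selected bandwidth

Let $\zeta_1,\zeta_2$ be independent and uniform on $[-\ell^{-3},\ell^{-3}]^d$. Then $\varpi_j=\mathrm E_\zeta\exp\{\mathrm i(\zeta_1^\top V_{j1}+\zeta_2^\top V_{j2})\}$, and so
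$$\mathrm E\Phi_\pm(u)=\mathrm E_\zeta\Big[\varphi\big(\tfrac u2\pm\tfrac u2+\zeta_1+\zeta_2\big)\sum_{j\in I_1}\phi_j\big(\tfrac u2+\zeta_1\big)\phi_j\big(\pm\tfrac u2+\zeta_2\big)\Big].$$
Put $\Psi(u)=\sum_{j\in I_1}\{\mathrm E_\zeta\phi_j(u/2+\zeta_1)\}^2$. The $\phi_j$ are even and nonnegative, and $\varphi$ is Lipschitz. Therefore
$$\mathrm E\Phi_+(u)=\Psi(u)\{\varphi(u)+O(\ell^{-3})\},\qquad \mathrm E\Phi_-(u)=\Psi(u)\{1+O(\ell^{-3})\}. \tag{S8}$$

Let $\hat\mu=\sum_{j\in I_1}\varpi_j^2$ and $\mu=\mathrm E\hat\mu$. The variances of $\Phi_\pm(u)$ and $\hat\mu$ are at most $\mu$. In particular, $(1+\hat\mu)/(1+\mu)$ and its reciprocal are $O_p(1)$. Formula (3.3) involves $O(\ell)$ frequencies in all, and over these Chebyshev's inequality gives
$$\max_u|\Phi_\pm(u)-\mathrm E\Phi_\pm(u)|=O_p\{\ell^{1/2}(1+\hat\mu)^{1/2}\}. \tag{S9}$$
At a reliable frequency, this bound is $O_p(\ell^{-7/2})\Phi_-(u)$. Together with (S8), it shows that $\hat\varphi(u)-\varphi(u)=O_p(\ell^{-3})$, uniformly over the reliable frequencies.

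Write $\xi^{(l)}$ for the $l$th coordinate of $\xi$. Where the denominators are nonzero, define
$$\Lambda_{lk}(t)=\frac{\mathrm E\{\xi^{(k)}\sin(t\xi^{(l)})/t\}}{\varphi(te_l)},\qquad \Lambda(0)=\Sigma.$$
The numerator and denominator are uniformly continuous on $[0,1]$. Moreover,
$$\frac{\varphi(te_l-e_k/\ell)-\varphi(te_l+e_k/\ell)}{2t/\ell}=\mathrm E\{\ell\sin(\xi^{(k)}/\ell)\sin(t\xi^{(l)})/t\}.$$
This differs from the numerator of $\Lambda_{lk}(t)$ by at most $\mathrm E\{|\xi|^2\min(2,|\xi|/\ell)\}=o(1)$. Replacing $\varphi$ by $\hat\varphi$ at reliable frequencies changes it by $O_p(\ell^{-1})$, because $t\ge1/\ell$.

On the event that $\hat\delta$ exists, the first two requirements in its definition therefore give
$$\sup_{0<t\le\hat\delta}\|\hat\Lambda(t)-\Lambda(t)\|=o_p(1). \tag{S10}$$
In particular, $\hat\Lambda(1/\ell)=\Sigma+o_p(1)$. Apart from an event of vanishing probability, the second and third requirements then give
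$$\varphi(te_l)\ge1/3,\qquad \|\Lambda(t)-\Sigma\|\le\lambda/(2d)\qquad(0\le t\le\hat\delta,\ 1\le l\le d). \tag{S11}$$

By passing to subsequences, we may assume that one of two cases holds for all $n$.

*Case 1: $Q\le m^2N^{-1/2}$.* Summing over unit cubes gives
$$\sup_x\mathrm E\prod_{l=1}^dK_1^2\{(U_{j1,l}+x_l)/\ell^3\}\le C\ell^{3d}\chi_j.$$
Thus $\mu\le C\ell^{6d}Q$, and $\ell^4(1+\hat\mu)^{1/2}=o_p(m)$. By (S4), $\Psi(u)\ge cm$ for $|u|\le1/(2R)$ and large $n$. By (S8) and (S9), all frequencies of (3.3) in this ball are reliable with probability tending to one.

Choose a fixed $0<\delta_0<\min\{1,1/(4R)\}$ such that $\varphi(te_l)\ge3/4$ and $\|\Lambda(t)-\Sigma\|\le\lambda/(8d)$ on $[0,\delta_0]$. The approximations above show that, with probability tending to one, all three requirements hold up to $\delta_0$. Hence $\hat\delta$ exists and is at least $\delta_0/2$.

*Case 2: $Q>m^2N^{-1/2}$.* Here $N_*\ge m^4/(nN)=N^2$, so $\Delta=o_p(N^{-1/2})$. On the event that $\hat\delta$ does not exist, part (a) holds with $\Omega_n=0$. When $\hat\delta$ exists, it is at least $1/\ell$.

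In both cases it remains to treat the event that $\hat\delta$ exists, and on it we may assume
$$\hat\delta^2N_*^{1/2}\ge cN^{1/2}. \tag{S12}$$

### S3.2 Proof of part (a)

Condition on $\mathcal F_n$ and write $\delta=\hat\delta$. After discarding an event of arbitrarily small probability, we may assume (S11), (S12), $|\Delta|\le CN^{-1/2}$, and a deterministic $o(1)$ bound in (S10). The estimates below are uniform under these restrictions. Expectations are conditional, and sums over $j$ run over $I_2$.

*Weights.* Put $H_{alj}=\psi_a(A_j)\psi_a(B_j^l)$. Let $M_{alj}$ be the corresponding value of $M^H$, and set $\mu_{al}=\sum_j\mathrm EM_{alj}$ and $w_{al}=(1+\mu_{al})^{-1/2}$. Let $x_{jl}$ be the quantity $x_j$ of Section S1.3 at $(\tilde\theta,e_l,\delta)$.

In the notation of Section S1.2, $\mathrm E(1+U^2)^{-1}=\int_0^\infty e^{-t}f(t)\,dt\ge\alpha/e$. Also $1+(U+x)^2\le2(1+U^2)(1+x^2)$. Hence $\mathrm EM_{alj}\ge cx_{jl}$. Section S1.1 gives $|\mathrm EH_{alj}|\le C|\Delta|x_{jl}$. It follows that
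$$\mu_{al}\ge cm,\qquad w_{al}^2\sum_j\mathrm EH_{alj}^2\le C,\qquad w_{al}^2\sum_j(\mathrm EH_{alj})^2\le C|\Delta|^2. \tag{S13}$$
By Chebyshev's inequality, $\hat w_{al}/w_{al}\to1$ in probability.

Define $g_{jl}=\sum_aw_{al}H_{alj}$, $\bar S=\sum_j(g_j-\mathrm Eg_j)$ and $\Gamma=\mathrm{Var}(\bar S)$. The $g_j$ are independent, $|g_j|\le Cm^{-1/2}$, and $\|\Gamma\|\le C$.

*Slope.* Define positive measures on $[0,1]^2$ by
$$\nu_l(ds,dt)=\delta^2\sum_{a=0}^1w_{al}(st)^a\,\phi_\varepsilon(\delta s)\sum_j\phi_j(\delta s\tilde\theta)\phi_j(\delta te_l)\,ds\,dt.$$
Let $\sigma_l$ be the total mass of $\nu_l$, and let $D=\mathrm{diag}(\sigma_1,\ldots,\sigma_d)$. By (S5) and (S12), $\sigma_l\ge cN^{1/2}$. Define the matrix $P$ by
$$P_l=\int\varphi(\delta te_l)\Lambda_l(\delta t)\,d\nu_l.$$
By (S11), row $l$ of $D^{-1}P$ is a scalar in $[1/3,1]$ times a vector within $\lambda/(2d)$ of $\Sigma_l$. The matrix formed by these vectors is within $\lambda/2$ of $\Sigma$. Consequently
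$$\|D^{-1}P\|+\|P^{-1}D\|\le C. \tag{S14}$$

*Mean of the score.* The calculation of Section S1.1 gives
$$\sum_j\mathrm Eg_{jl}=\int\mathrm E\Big\{\frac{\sin(\delta s\Delta^\top\xi)}{\delta s}\,\frac{\sin(\delta t\xi^{(l)})}{\delta t}\Big\}d\nu_l=P_l\Delta+o(\sigma_l|\Delta|),$$
since the error is at most $\sigma_l|\Delta|\,\mathrm E\{|\xi|^2\min(2,|\Delta||\xi|)\}$. For each $a$, the sum $w_{al}\sum_jH_{alj}$ is $O_p(1+\sigma_l|\Delta|)$. We may therefore replace $w_{al}$ by $\hat w_{al}$ and obtain
$$D^{-1}\sum_j\hat g_j=D^{-1}P\Delta+D^{-1}\bar S+o_p(N^{-1/2}). \tag{S15}$$

*Estimated slope.* Consider (3.4) with $w_{al}$ in place of $\hat w_{al}$. Since $\psi_a'(x)=\int_0^1s^a\cos(sx)\,ds$, its expectation is
$$\int\hat\Lambda_l(\delta t)\,\mathrm E\{\cos(\delta s\Delta^\top\xi)\cos(\delta t\xi^{(l)})\}\,d\nu_l=P_l+o(\sigma_l),$$
by (S10) and $\Delta\to0$. Integration by parts gives $|\psi_a'(x)|\le C/(1+|x|)$. The function $t\mapsto\hat\Lambda_l(\delta t)$ is a bounded step function with at most $\ell$ pieces, so the integral in (3.4) is likewise at most $C\ell/(1+|B_j^l|)$ in norm.

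The squared norm of each inner summand is thus at most $C\ell^2M_{alj}$. The standard deviation of each entry is then $O(\ell)=o(\sigma_l)$. The terms $a=0$ and $a=1$ are each $O_p(\sigma_l)$, so restoring $\hat w_{al}$ gives
$$D^{-1}\hat P=D^{-1}P+o_p(1). \tag{S16}$$

*Limit distribution.* By (S14)–(S16), $\hat P$ is invertible with probability tending to one, and
$$\hat\theta-\theta_0=P^{-1}\bar S+o_p(N^{-1/2}).$$
Set $\Omega_n=P^{-1}\Gamma P^{-\top}$. The matrices $N^{1/2}P^{-1}$ and $N\Omega_n$ are bounded, and the summands of $\bar S$ tend to zero uniformly. The Lindeberg–Feller theorem applies along every subsequence on which $N\Omega_n$ converges. This proves the asserted normal approximation.

Finally, each sum $w_{al}w_{a'l'}\sum_jH_{alj}H_{a'l'j}$ has bounded mean and variance $O(1/m)$. By (S13), its mean differs from the corresponding sum of covariances by $O(|\Delta|^2)$. Hence $\sum_j\hat g_j\hat g_j^\top=\Gamma+o_p(1)$. With (S14) and (S16), this gives $N(\hat\Omega-\Omega_n)=o_p(1)$. $\square$

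### S3.3 Proof of part (b)

Here $N\asymp n$. Since $Q\le n$, Case 1 holds for large $n$. Also $cn^{1/2}\le\sigma_l\le Cn/m^{1/2}$, so all singular values of $P$ are of order $n^{1/2}$. By part (a), it suffices to bound the eigenvalues of $\Gamma$ from below.

Put $\varepsilon^\circ=\varepsilon1\{|\varepsilon|\le1\}$, which has mean zero. Condition 3 gives
$$\mathrm E(1-|\varepsilon|)_+=\int_{\mathbb R}\frac{1-\cos t}{\pi t^2}\phi_\varepsilon(t)\,dt>0.$$
As $\varepsilon$ has no atom at zero, $\mathrm E(\varepsilon^\circ)^2>0$. Therefore $b(z)=\mathrm E\{\varepsilon^\circ\sin(z\varepsilon)\}/\{z\phi_\varepsilon(z)\}$ lies between two positive constants for $0<z\le1$.

Let $P^\circ=\sum_j\mathrm E(g_j\varepsilon_j^\circ\xi_j^\top)$. Independence and symmetry give
$$P_l^\circ=\int b(\delta s)\,\mathrm E\Big\{\cos(\delta s\Delta^\top\xi)\frac{\sin(\delta t\xi^{(l)})}{\delta t}\xi^\top\Big\}d\nu_l=\int b(\delta s)\varphi(\delta te_l)\Lambda_l(\delta t)\,d\nu_l+o(\sigma_l).$$
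The argument for (S14) shows that $D^{-1}P^\circ$ has a bounded inverse. Since $\varepsilon_j^\circ\xi_j$ is centered, the Cauchy–Schwarz inequality gives, for every unit vector $u$,
$$cn\le|u^\top P^\circ|^2\le(u^\top\Gamma u)\,n\,\mathrm E|\xi|^2.$$
Thus $u^\top\Gamma u\ge c$, as required. $\square$

### S3.4 An example with a vanishing accurate fraction

Suppose that $\beta_0\ne0$, $N\to\infty$ and $h=(n/m)^{1/3}\to\infty$, so that $N=m/h$. Let $m$ observations have $\mathcal N(0,I_p)$ errors, and let the others have $\mathcal N(0,h^2I_p)$ errors. Then $Q\le Cmh=Cm^2/N$, so Case 1 holds.

Take $l=1$. A noisy observation has $x_{j1}\asymp h^{-2}$ and contributes $O(h^{-4})$ to $\kappa_{G_1}$. It follows that $\mu_{11}\asymp mh$ and
$$\sigma_1\le C\{m(mh)^{-1/2}+mhn^{-1/2}\}\le CN^{1/2}.$$
With probability bounded below, a noisy observation has $|A_j|\ge h$ and $|B_j^1|\ge h$. On that event, $|g_{j1}|\ge n^{-1/2}(c-C/h)$. By (S13), $\Gamma_{11}\ge c$. Since $\Gamma_{11}=P_1\Omega_nP_1^\top\le CN\|\Omega_n\|$, the matrix $N\Omega_n$ stays away from zero.

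## S4. Proof of Theorem 3

We use a two-point argument with randomly assigned error scales, a device also used by Liang and Yuan (2020) for mean estimation.

*The submodel.* Choose an interior point $\theta^\circ$ of $\Theta$ with first coordinate $b\ne0$. For $\tau\in[1,2]$, let $Y^*\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,\tau)$ be independent, and put
$$\xi^{(1)}=\frac{Y^*+\eta}{2b},\qquad \beta(\tau)=\frac{2b}{1+\tau},\qquad \varepsilon=Y^*-\beta(\tau)\xi^{(1)}.$$
Then $\varepsilon\sim\mathcal N(0,\tau/(1+\tau))$ is independent of $\xi^{(1)}$. Let the other nonconstant covariates be independent standard normal variables, measured without error. These laws form a regular class.

Take $\beta(\tau)$ as the first coefficient, and keep the others equal to those of $\theta^\circ$. The parameter lies in $\Theta$ when $\tau$ is close to one. Give the first coordinate of $U_{jk}$ variance $s_j^2/(4b^2)$, and fix $s_0>0$ so small that $s_j=s_0$ makes index $j$ accurate.

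The variable $Y_j^*$ is recovered from $y_j$ by subtracting the known contribution of the other covariates. The vector $(2bW_{jk,1}-Y_j^*)_{k\le r}$ is independent of $Y_j^*$ and those covariates, whose joint law is free of $\tau$. This vector is therefore sufficient. Given $s_j=s$, its density $f_{s,\tau}$ is that of $\mathcal N(0,s^2I_r+\tau\mathbf 1\mathbf 1^\top)$. With a dot denoting the derivative in $\tau$,
$$\int\dot f_{s,\tau}^2/f_{s,\tau}=\frac{r^2}{2(s^2+r\tau)^2}. \tag{S17}$$

*Random scales.* Suppose first that $m\le n/16$, and put $\omega=8m/n\le1/2$. Independently for each $j$, take $s_j=s_0$ with probability $\omega$ and $s_j=h$ otherwise, where $h\ge h_0:=(s_0^2+2r)^{1/2}$. By Chebyshev's inequality, Condition 5 fails with probability at most $8/(49m)<1/6$.

The sufficient vectors are now independent with common density $f_\tau=\omega f_{s_0,\tau}+(1-\omega)f_{h,\tau}$. By (S17), its Fisher information satisfies
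$$\mathcal I(\tau)\le2\omega^2\int\dot f_{s_0,\tau}^2/f_\tau+Ch^{-4}.$$
Since $f_\tau\ge\omega f_{s_0,\tau}$, the first term is at most $C\omega$. It is also at most $C\omega^2h^r$, because
$$f_\tau(z)\ge ch^{-r}e^{-|z|^2/(2h^2)},\qquad \dot f_{s_0,\tau}(z)^2\le C(1+|z|^4)e^{-|z|^2/h_0^2}.$$
Choose $h=h_0\omega^{-2/(r+4)}$ for $r\le4$, and $h=h_0\omega^{-1/4}$ for $r>4$. In both cases
$$n\sup_{1\le\tau\le2}\mathcal I(\tau)\le C\bar N_r. \tag{S18}$$
If $m>n/16$, take $s_j=s_0$ for all $j$ and $f_\tau=f_{s_0,\tau}$. Then Condition 5 holds, and (S18) follows directly from (S17).

*Two hypotheses.* Put $\tau_1=1+c_1\min(1,\bar N_r^{-1/2})$. For a sufficiently small constant $c_1$, the total variation distance between the two sample distributions is at most
$$\Big\{n\int\big(f_1^{1/2}-f_{\tau_1}^{1/2}\big)^2\Big\}^{1/2}\le\frac{\tau_1-1}{2}\Big\{n\sup_\tau\mathcal I(\tau)\Big\}^{1/2}\le\frac16.$$
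The two parameters are at least $|b|(\tau_1-1)/3$ apart. For any estimator, the probabilities of an error of at least $|b|(\tau_1-1)/6$ under the two hypotheses therefore sum to at least $5/6$.

Removing the scale assignments that violate Condition 5 reduces this sum by at most $1/3$. Hence, for one of the two hypotheses and some fixed assignment satisfying Condition 5, the error probability is at least $1/4$. $\square$

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, 10:647–671.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42:273–325.

Carroll, R. J., Ruppert, D., Stefanski, L. A., and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models: A Modern Perspective*. Chapman and Hall/CRC.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

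Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics*, 36:665–685.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14:562–579.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308.

Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. *Proceedings of the 39th Conference on Learning Theory*, PMLR 336:3076–3108.

Honoré, B. E. and Hu, L. (2004). On the performance of some robust instrumental variables estimators. *Journal of Business & Economic Statistics*, 22:30–39.

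Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Proceedings of the 33rd Conference on Learning Theory*.

Martsynyuk, Y. V. (2007). Central limit theorems in linear structural error-in-variables models with explanatory variables in the domain of attraction of the normal law. *Electronic Journal of Statistics*, 1:195–222.

Nghiem, L. H., Byrd, M. C., and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika*, 107:841–856.

Nghiem, L. H. and Potgieter, C. J. (2023). A linear errors-in-variables model with unknown heteroscedastic measurement errors. arXiv:2310.13874; *Statistica Sinica*, doi:10.5705/ss.202022.0331.

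Reiersøl, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9:1–24.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica*, 72:33–75.
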